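# An Integral Test Governs the Learning Rates of Multiple Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly Lipschitz multiple operator maps can be learned when the distributions of tasks and inputs stay fixed as the training set grows. The best known guarantee for Multiple Neural Operators (MNO) is a squared error of order $(\log n/\log\log n)^{-2/d}$. We replace it by an explicit integral test. Under any fixed distributions, the learning curve of a least-squares MNO lies below a curve that passes the test. Conversely, every curve that passes is a lower bound, for all estimators and all large $n$, under suitable fixed distributions. Thus the squared error is always $o((\log n)^{-2/d})$, and $(\log n)^{-2/d}(\log\log n)^{-\chi}$ is a possible lower bound exactly when $\chi>\min\{1,2/d+2/r\}$, where the map is Lipschitz in $L^r$. We also give distributions for which polynomially many tasks make every least-squares MNO accurate, while the same guarantee for a concatenated DeepONet requires exponentially many.

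## 1 Introduction

We consider the estimation of a family of operators
$$G:W\longrightarrow\{G[\alpha]:U\to V\}_{\alpha\in W}$$
from noisy samples. The task descriptor $\alpha$ and the input $u$ are bounded Lipschitz functions on cubes of dimensions $d_W$ and $d_U$, and $G$ is Lipschitz in both. The training set contains $n_\alpha$ tasks drawn from a distribution $\mu_\alpha$, each with $n_u$ inputs drawn from a distribution $\mu_u$.

The MNO architecture [2] treats the task, the input and the evaluation point in separate subnetworks. Weihs and Schaeffer [1] proved that least squares over a suitable MNO class has expected squared error
$$\mathcal O\Big((\log n_\alpha)^{-2/d}(\log\log n_\alpha)^{2/d}\Big),\qquad d=\max\{d_W,d_U\}.\tag{1}$$
Their lower bounds concern parameter counts, so they leave open how far (1) can be improved. Their analysis also gives the same rate for a DeepONet that concatenates the task with the input.

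Known statistical lower bounds do not settle this question. If the distribution may change with the sample size $n$, the minimax rate for one functional input is $(\log n)^{-2/d}$ [6]. A learning curve, however, records what happens as more data arrive from the same source. For fixed Gaussian or uniform product distributions of the relevant smoothness, the sharp rates are faster by at least a full power of $\log n$ [7].

In this paper, we characterize the lower bounds that fixed distributions can produce. The exponent $2/d$ of $\log n_\alpha$ in (1) is optimal, but no fixed distribution sustains the rate $(\log n)^{-2/d}$. To be hard at a given sample size, a distribution must put detail at a corresponding spatial scale, and a Lipschitz function has only a finite amount of gradient energy to share among all scales. Finding the cheapest use of this energy leads to an integral test.

### 1.1 Main Contributions

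1. **A sharp compression theorem for Lipschitz classes.** We construct one sequence of codebooks whose errors pass the integral test on every Lipschitz function (Theorem 3.2). A multiscale construction shows that the test is optimal (Proposition 3.3). Its form changes at the Sobolev exponent $r=2d/(d-2)$.

2. **Improved learning rates for MNO.** Least squares over an MNO class chosen from the sample sizes alone has squared error at most $\psi_W(n_\alpha)^2+\psi_U(n_\alpha n_u)^2$, where both curves pass the test (Theorem 3.4). In particular, (1) improves to $o((\log n_\alpha)^{-2/d})$.

3. **Matching lower bounds.** Every such pair of curves is a lower bound under some fixed distributions. The bound holds at all large sample sizes, for a target that does not change with the sample size, even with noiseless data and known distributions (Theorem 3.5 and Corollary 3.6).

4. **A separation from concatenated DeepONet.** For a one-parameter family of tasks, polynomially many tasks suffice for every MNO minimizer. Concatenated networks need exponentially many for the same guarantee, however their size is chosen (Theorem 3.8).

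### 1.2 Related Works

**Multi-task and multiple operator learning.** The rate (1) improves on [3] and matches the single-operator upper bound of [4]. An extension to several Sobolev inputs appears in [5]. All these upper bounds carry an iterated-logarithmic loss. Separating the estimation error between tasks from the error within tasks is an idea from the theory of learning to learn [12, 13]. That different empirical minimizers can have different sample complexities is known in multiclass learning [14].

**Statistical lower bounds.** Subalgebraic lower bounds for Lipschitz operators were proved in [8, 9]. The table summarizes the results closest to ours. A distribution with covariance eigenvalues of order $j^{-\tau}$ can be supported on a bounded Lipschitz class only if $\tau>1+2/d$.

| Result | Distribution | Squared error | Reference |
|---|---|---|---|
| MNO upper bound | arbitrary | $(\log n/\log\log n)^{-2/d}$ | [1] |
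| Minimax rate, scalar output | may depend on $n$ | $(\log n)^{-2/d}$ | [6] |
| Minimax rate, scalar or Hilbert output | fixed product distribution | $(\log n)^{-\tau-1}$ to $(\log n)^{-\tau}$ | [7] |
| Upper and lower bounds | fixed | determined by the test (4) | this paper |

The distinction between minimax rates and individual learning curves is classical [10, 11]. Our target with independent signs at infinitely many scales follows that tradition. The new difficulty is to fit the sampling distribution inside a Lipschitz class.

**Compression of functions.** Worst-case coding of Lipschitz functions goes back to [15], and sharp quantization rates for Gaussian processes are given in [24]. We use the classical fact that the detail of a Lipschitz function is square-summable across scales (see, for example, [16]), together with Sobolev entropy estimates [17, 18] and wavelet thresholding [19, 20].

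**Organization of the paper.** Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Background

### 2.1 General Notation

Constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on the parameters of the function classes, the Lipschitz assumptions and the noise level. We write $a\asymp b$ if $ca\le b\le Ca$, and $z_+=\max\{z,0\}$. The map $\operatorname{Clip}$ truncates to $[-\beta_V,\beta_V]$.

### 2.2 Assumptions

We work in the setting of [1].

**S.** The class $X(d,\gamma,L,\beta)$ consists of all $L$-Lipschitz functions from $\Omega=[-\gamma,\gamma]^d$ to $[-\beta,\beta]$. The sets $W,U,V$ are such classes, with correspondingly subscripted parameters.

**O.** The class $\mathcal H$ consists of all maps with $G[\alpha][u]\in V$ and
$$\|G[\alpha][u]-G[\alpha'][u']\|_\infty\le L_G\|\alpha-\alpha'\|_{r_G}+L_{\mathcal G}\|u-u'\|_{r_{\mathcal G}},$$
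defined on the sup-norm balls of radii $\beta_W$ and $\beta_U$.

We equip $W$ with the $L^{r_G}$ norm and $U$ with the $L^{r_{\mathcal G}}$ norm. Statements about a class $X$ with the $L^r$ norm apply to both. We allow every $1\le r<\infty$, and also $r=\infty$ when $d\ne2$.

### 2.3 Learning Setup

Draw independently $\alpha_\ell\sim\mu_\alpha$, $u_{\ell i}\sim\mu_u$ and $x_{\ell ij}\sim\mu_x$, for $\ell\le n_\alpha$, $i\le n_u$ and $j\le n_x$. The labels are
$$w_{\ell ij}=G[\alpha_\ell][u_{\ell i}](x_{\ell ij})+\zeta_{\ell ij},$$
with independent centered sub-Gaussian noise of variance proxy $\sigma^2$. With $\mu=\mu_\alpha\otimes\mu_u\otimes\mu_x$, the risk of an estimator is
$$\mathcal R(\widehat G,G)=\mathbb E\|\widehat G-G\|_{L^2(\mu)}^2 .$$
A *least-squares estimator* over a class is any measurably selected minimizer of the empirical squared loss.

Let $\mathcal F(m,D,p,K,\kappa)$ consist of the scalar ReLU networks with $m$ inputs, at most $D$ affine layers, hidden width at most $p$, and at most $K$ nonzero parameters, each of magnitude at most $\kappa$. Outputs must lie in $[-1,1]$ on the cube of possible inputs. We abbreviate $\mathcal F(m,S)=\mathcal F(m,S,S,S,S)$.

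Write $\boldsymbol\alpha,\mathbf u$ for the values of $\alpha,u$ at fixed sensors. As in [1], we use the separable forms of MNO and of the concatenated DeepONet:
$$\operatorname{Clip}\Big(\sum_{p=1}^P\sum_{k=1}^H\sum_{j=1}^N\theta_{pkj}\,l_p(\boldsymbol\alpha)\,b_k(\mathbf u)\,\tau_j(x)\Big),\tag{2}$$
$$\operatorname{Clip}\Big(\sum_{k=1}^H\sum_{j=1}^N\theta_{kj}\,b_k(\boldsymbol\alpha,\mathbf u)\,\tau_j(x)\Big).\tag{3}$$
A hypothesis class is specified by the sensors, the numbers of terms, a network class for each type of subnetwork, and a bound $I\ge\beta_V$ on the coefficients $|\theta|$.

## 3 Main Results

We first state the integral test and its geometric meaning. We then derive the learning rates and compare the two architectures.

### 3.1 An Integral Test for Lipschitz Classes

**Definition 3.1 (Admissible Curve).** For $X$ with the $L^r$ norm, define $q$ by $1/q=1/d+1/r$, and put
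$$\Phi(s)=\begin{cases}s^2,&q<2,\\[2pt] s^q\,\big(\log(e+1/s)\big)^{-q/d},&q\ge2,\end{cases}\qquad\Phi(0)=0.$$
A nonincreasing function $\psi:[1,\infty)\to[0,\infty)$ is *admissible for $X$* if
$$\mathcal I(\psi):=\int_1^\infty\Phi\big(t^{1/d}\psi(e^t)\big)\,\frac{dt}{t}<\infty.\tag{4}$$

Under our assumptions, $q\ge2$ means $d\ge3$ and $r\ge2d/(d-2)$.

The functions $\Phi(s)$ and $\Phi(s)/s^2$ are nondecreasing, and $\Phi(2s)\le C\Phi(s)$. Admissibility is therefore preserved by sums, by positive multiples, and by the substitution $n\mapsto n^a$ for $a>0$. Each power $n^{-a}$ is admissible. For $t\ge2$, monotonicity gives
$$\Phi\big((t/2)^{1/d}\psi(e^t)\big)\log2\le\int_{t/2}^t\Phi\big(y^{1/d}\psi(e^y)\big)\frac{dy}{y},\tag{5}$$
so every admissible curve is $o((\log n)^{-1/d})$.

For a probability measure $\mu$ on $X$, define the quantization error
$$e_\mu(n)=\min_{Z\subset X,\ 1\le|Z|\le n}\Big(\int\operatorname{dist}_{L^r}(f,Z)^2\,d\mu(f)\Big)^{1/2}.$$

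**Theorem 3.2 (Universal Codebooks).** There are increasing sets $Z_n\subset X$, $n\ge1$, with $1\le|Z_n|\le n$, such that
$$\sup_{f\in X}\ \mathcal I\big(n\mapsto\operatorname{dist}_{L^r}(f,Z_n)\big)\le C.$$
Consequently, every probability measure $\mu$ on $X$ satisfies $\mathcal I(e_\mu)\le C$ and $e_\mu(n)\le C(\log n)^{-1/d}$ for $n\ge2$.

A large quantization error alone does not make learning hard, as the product distributions in [7] show. The converse below provides the stronger structure that we need: many separated cells at every scale.

**Proposition 3.3 (Trees in Lipschitz Classes).** Let $\psi$ be admissible for $X$. There exist a probability measure $\mu$ on a compact set $\mathcal L\subset X$, numbers $\rho_i>0$, and nested partitions $\mathcal P_i$ of $\mathcal L$ into $N_i\to\infty$ cells of equal mass, such that:

1. $\rho_{i+1}\le\rho_i/10$;
2. functions in different cells of $\mathcal P_i$ are at $L^r$ distance at least $\rho_i/2$;
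3. if $i(n)$ is the least index with $N_i\ge2n$, then $\psi(n)/\rho_{i(n)}\to0$.

The two forms of $\Phi$ come from two ways of spending gradient energy $E$ to produce $e^t$ separated functions.

| | Dense detail | Sparse detail |
|---|---|---|
| Slope | $E^{1/2}$ | constant |
| Fraction of the domain used | constant | $E$ |
| Separation, multiplied by $t^{1/d}$ | $E^{1/2}$ | $E^{1/q}(\log(1/E))^{1/d}$ |

The logarithm appears because the positions of sparse details carry information. Up to constants, $\Phi$ inverts the better of the two expressions in the last row.

### 3.2 Learning Rates for MNO and Matching Lower Bounds

For constants $A,\nu>0$ and $n_\alpha\ge2$, let $\mathcal M(n_\alpha,n_u)$ be the class (2) with
$$P=N=\lceil n_\alpha^\nu\rceil,\qquad H=\big\lceil\min\{(n_\alpha n_u)^\nu,e^P\}\big\rceil,\qquad I=\beta_V,$$
$$l_p\in\mathcal F(P^{d_W},P^A),\qquad b_k\in\mathcal F(P^{d_U},H^A),\qquad\tau_j\in\mathcal F(d_V,P^A).$$
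The sensors are the cell centers of uniform grids with $P$ cells per side.

**Theorem 3.4 (Learning Rates for MNO).** There are constants $A,\nu,c,C$ such that, for all distributions, all $n_\alpha\ge2$, all $n_u,n_x\ge1$ and all $G\in\mathcal H$, every least-squares estimator over $\mathcal M(n_\alpha,n_u)$ satisfies
$$\mathcal R(\widehat G,G)\le C\Big[e_{\mu_\alpha}(n_\alpha^\nu)^2+n_\alpha^{-c}+e_{\mu_u}\big((n_\alpha n_u)^\nu\big)^2\Big].\tag{6}$$
In particular,
$$\mathcal R(\widehat G,G)\le\psi_W(n_\alpha)^2+\psi_U(n_\alpha n_u)^2,$$
where $\psi_W$ and $\psi_U$ are admissible for $W$ and $U$ and are determined by $\mu_\alpha$ and $\mu_u$, respectively.

No estimator has a stronger guarantee of this form.

**Theorem 3.5 (Lower Bounds under Fixed Distributions).** Let $\psi_W,\psi_U$ be admissible for $W,U$. There exist distributions $\mu_\alpha,\mu_u$, a random map $G\in\mathcal H$ and an integer $n_0$ with the following property. For every $\mu_x$, every noise distribution, all $n_\alpha\ge n_0$ and $n_u,n_x\ge1$, and every estimator,
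$$\mathbb P_G\Big[\mathcal R(\widehat G,G)<\psi_W(n_\alpha)^2+\psi_U(n_\alpha n_u)^2\Big]\le4e^{-n_\alpha/8}.$$
The estimator may know the distributions and observe the sampled functions in full.

Suppose that $n_u$ and $n_x$ are prescribed functions of $n_\alpha$. By the Borel–Cantelli lemma, for any sequence of estimators, almost every $G$ then obeys the lower bound at all sufficiently large $n_\alpha$.

**Corollary 3.6 (Characterization of Lower Bounds).** Assume $r_G=r_{\mathcal G}=r$, and put $d=\max\{d_W,d_U\}$. Let $n_u,n_x$ be functions of $n=n_\alpha$, with $n_u\le n^a$ for a fixed $a>0$ and all large $n$. For a nonincreasing $\psi$, the following are equivalent:

1. There are fixed distributions for which $\inf_{\widehat G}\sup_{G\in\mathcal H}\mathcal R(\widehat G,G)\ge\psi(n)^2$ for all large $n$.
2. The function $\psi$ satisfies (4).

In particular,
$$(\log n)^{-2/d}(\log\log n)^{-\chi}\tag{7}$$
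is such a lower bound if and only if $\chi>\chi_*:=\min\{1,\,2/d+2/r\}$.

**Remark 3.7 (Exceptional Sample Sizes).** In the setting of Corollary 3.6, let $0<\chi<\chi_*$. By (4), the values of $\log\log n\in[Y,2Y]$ at which the admissible bound for MNO exceeds (7) have measure $\mathcal O(1/\Phi((2Y)^{-\chi/2}))=o(Y)$. Thus MNO beats (7) on a set of density one in this scale.

The exceptions cannot be removed. Given any positive $\eta(n)\to0$, choose $n_k\to\infty$ with $\sum_k\eta(n_k)^2<\infty$. The curve
$$\psi(n)=\sup_{k:\,n_k\ge n}\eta(n_k)(\log n_k)^{-1/d}$$
is admissible, since the $k$-th term contributes $\mathcal O(\eta(n_k)^2)$ to (4). Hence $o((\log n)^{-2/d})$ is the best upper bound valid for all fixed distributions at all sample sizes.

### 3.3 A Comparison with Concatenated DeepONet

The input term in (6) depends on the total number $n_\alpha n_u$ of inputs. This is possible because the input branch of an MNO can grow while its task branch stays small. Concatenated networks lack this property.

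Call a class (3), with $b_k\in\mathcal F(m,D,p,K,\kappa)$, *nondegenerate* if $D\ge2$, $p\ge6$, $K\ge12$, $\kappa\ge1$, there is at least one task sensor, and the trunk class contains the constant $1$.

**Theorem 3.8 (Separation in the Number of Tasks).** Let $\psi$ be admissible for $U$. Let $\mu_\alpha$ be uniform on the constant functions with values in $[0,\min\{1,\beta_W\}]$, and let $\mu_x=\delta_0$. There exist $\mu_u$ and $n_0$ such that the following hold for all $n_\alpha\ge n_0$ and all $n_u,n_x$.

1. For every $G\in\mathcal H$, every least-squares estimator over $\mathcal M(n_\alpha,n_u)$ has risk at most $C[n_\alpha^{-c}+(\log(n_\alpha n_u))^{-2/d_U}]$. This class uses at most $n_\alpha$ sensors for $u$.
2. For every nondegenerate class (3) with at most $n_\alpha$ sensors for $u$, there are a task-independent $G\in\mathcal H$ and a least-squares estimator whose risk on noiseless data is at least $\psi(n_\alpha)^2$.

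Take $\psi(n)=(\log n)^{-1/d_U}/\log\log n$ for large $n$. With enough inputs per task, MNO guarantees risk $\varepsilon^2$ from $\varepsilon^{-C}$ tasks. For a concatenated class, the same guarantee requires
$$n_\alpha\ge\exp\big(c\,(\varepsilon\log(1/\varepsilon))^{-d_U}\big),$$
regardless of $n_u$.

**Remark 3.9 (Scope of the Separation).** Theorem 3.8 concerns guarantees that cover every empirical minimizer, as (1) does. It does not determine which minimizer a particular optimizer or regularizer selects.

## 4 Conclusion

The test (4) identifies how far the statistical rate in [1] can be improved for fixed distributions. With polynomially many inputs per task, the power of $\log n$ is optimal, while the critical power of $\log\log n$ is negative and depends on the norm in which the target is Lipschitz. With more inputs per task, separability reduces the number of tasks that least squares requires.

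Two questions remain. Our proof does not cover the endpoint $(d,r)=(2,\infty)$, where the wavelet error estimates cease to be geometric sums. It would also be useful to know whether Theorem 3.8 extends to the minimizers selected by weight decay.

# Appendix

## A An Integral Test for Lipschitz Classes

Define
$$\omega(E)=\begin{cases}E^{1/2},&q<2,\\ E^{1/q}\big(\log(e+1/E)\big)^{1/d},&q\ge2.\end{cases}$$
Since $\log(e+1/\omega(E))\asymp\log(e+1/E)$, we have
$$\Phi(\omega(E))\asymp E\qquad(0<E\le1).\tag{8}$$

### Proof of Theorem 3.2

**Step 1: Reduction.** For $j\ge1$ and $E\in\mathcal D_j:=\{1,2^{-1},\dots,2^{-j}\}$, put
$$t(j,E)=\begin{cases}2^{jd},&q<2,\\ 2^{jd}E\log(e+1/E),&q\ge2.\end{cases}$$
In both cases $t(j,E)\ge2^j$. We will construct finite sets $Y(j,E)\subset L^r(\Omega)$ with $\log|Y(j,E)|\le Ct(j,E)$, such that each $f\in X$ has a sequence $E_j\in\mathcal D_j$ satisfying
$$\sum_jE_j\le C,\qquad E_{j+1}\asymp E_j,\qquad\operatorname{dist}\big(f,Y(j,E_j)\big)\le C\,t(j,E_j)^{-1/d}\omega(E_j).\tag{9}$$

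Assume this for now. Let $Y_t$ be the union of $\{0\}$ and all $Y(j,E)$ with $t(j,E)\le t$. Only indices $j\le\log_2t$ occur, so $|Y_t|\le e^{C_1t}$ for some constant $C_1$ and all $t\ge0$.

Fix $f$ and write $t_j=t(j,E_j)$. Then $t_1\le C$, $t_{j+1}\le Ct_j$ and $t_j\to\infty$. The intervals $[t_j,t_{j+1}]$ with $t_j\le t_{j+1}$ cover $[t_1,\infty)$. On each of them, $t^{1/d}\operatorname{dist}(f,Y_t)\le C\omega(E_j)$. By (8),
$$\int_1^\infty\Phi\big(t^{1/d}\operatorname{dist}(f,Y_t)\big)\frac{dt}t\le C+C\sum_jE_j\le C.$$
Replace each codeword by a nearest point of the compact set $X$. This at most doubles its distance to any $f\in X$. The sets $Z_n=Y_{(\log n)/C_1}$ then prove the first assertion.

**Step 2: Choice of $E_j$.** Extend $f$ to a function on $\mathbb R^d$, supported in $2\Omega$, whose supremum and Lipschitz constant are at most $C$. Then $\|f\|_{H^1}\le C$.

In each case below, we choose a constant $0<\vartheta\le1$ and numbers $\epsilon_i\ge0$, $i\ge0$, with $\sum_i\epsilon_i\le C$. Put
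$$\bar\epsilon_j=2^{-j}+\sum_i2^{-\vartheta|i-j|}\epsilon_i .$$
This sequence has sum at most $C$, and its consecutive ratios lie in $[1/2,2]$. Let $E_j$ be the largest element of $\mathcal D_j$ not exceeding $\bar\epsilon_j$. Then $E_j\asymp\bar\epsilon_j$. This gives the first two conditions of (9), and
$$\sum_i2^{-\vartheta|i-j|}\epsilon_i\le CE_j.\tag{10}$$

**Step 3: The case $q<2$.** We use the following entropy estimate ([17] and [18, Chapter 3]). If $s>\max\{0,d(1/2-1/r)\}$ and $t\ge1$, the restriction to $\Omega$ of the unit ball of $H^s(\mathbb R^d)$ is covered by at most $e^t$ balls of radius $C_st^{-s/d}$ in $L^r(\Omega)$.

Since $q<2$, we can choose $\vartheta$ with $1-\vartheta/2>d(1/2-1/r)$. Let $\epsilon_i$ be the squared $H^1$ norm of the part of $f$ with frequencies $2^i\le(1+|\xi|^2)^{1/2}<2^{i+1}$. Split $f=f_{\le j}+f_{>j}$ accordingly. By (10),
$$\|f_{\le j}\|_{H^{1+\vartheta/2}}\le C2^{j\vartheta/2}E_j^{1/2},\qquad\|f_{>j}\|_{H^{1-\vartheta/2}}\le C2^{-j\vartheta/2}E_j^{1/2}.$$
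These two Sobolev balls depend only on $(j,E_j)$. The entropy estimate with $t=2^{jd}$ covers each at radius $C2^{-j}E_j^{1/2}$. Let $Y(j,E_j)$ consist of all sums of one center from each cover. It has at most $e^{2t}$ elements and satisfies (9).

**Step 4: The case $q\ge2$.** Now $d\ge3$ and $r\ge r_*:=2d/(d-2)$. Take an orthonormal basis of compactly supported $C^2$ wavelets, with the scaling functions included at level $0$. Multiply the basis functions of level $i$ by $2^{-i}$, and keep those whose supports meet $\Omega$. On $\Omega$, we obtain a uniformly convergent expansion $f=\sum_\lambda a_\lambda\varphi_\lambda$.

We use the following standard properties [21]. Level $i$ has at most $C2^{id}$ indices. Their supports lie in cubes $Q_\lambda$ of volume at most $C2^{-id}$, with bounded overlap. For $\lambda$ of level $i$,
$$|\varphi_\lambda|\le C2^{i(d/2-1)}\mathbf 1_{Q_\lambda},\qquad|a_\lambda|\le C2^{-id/2}.\tag{11}$$
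The second bound uses that $f$ is bounded and Lipschitz. Moreover, $\sum_\lambda a_\lambda^2\le C\|f\|_{H^1}^2\le C$.

For a finite index set $\Lambda$, we have Temlyakov's inequality (see [19]):
$$\Big\|\sum_{\lambda\in\Lambda}|\varphi_\lambda|\Big\|_{r_*}\le C|\Lambda|^{1/r_*}.\tag{12}$$
Indeed, $d/2-1=d/r_*>0$. At each point, the sum is therefore at most $C2^{id/r_*}$, where $i$ is the finest level of a cube $Q_\lambda$, $\lambda\in\Lambda$, containing the point. Its $r_*$-th power is at most $C\sum_{\lambda\in\Lambda}2^{d\,\mathrm{level}(\lambda)}\mathbf 1_{Q_\lambda}$, and integration gives (12).

Put
$$\delta_i=2^{-id/2},\qquad\Lambda_i=\{\lambda:|a_\lambda|\ge\delta_i\},\qquad\epsilon_i=\delta_i^2|\Lambda_i|.$$
Then $\sum_i\epsilon_i\le2\sum_\lambda a_\lambda^2\le C$. With $\vartheta=1$, (10) gives
$$|\Lambda_i|\le C2^{id+|i-j|}E_j.\tag{13}$$

Round $a_\lambda/\delta_j$ toward zero to an integer $k_\lambda$. By (11), the vector $k$ is supported on a set of $M\le C2^{jd}$ indices that does not depend on $f$. Grouping the coefficients by size and using (13), we obtain
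$$\sum_\lambda|k_\lambda|\le C\sum_{i=0}^j\frac{\delta_i}{\delta_j}|\Lambda_i|\le C2^{jd}E_j\sum_{m\ge0}2^{-m(d/2-1)}\le K,$$
where $K\asymp2^{jd}E_j$ is a positive integer depending only on $(j,E_j)$. The number of vectors in $\mathbb Z^M$ with $\ell^1$ norm at most $K$ is at most
$$\binom{2M+K}{K}\le\big(e(1+2M/K)\big)^K\le e^{Ct(j,E_j)}.$$
Let $Y(j,E_j)$ consist of the corresponding functions $\delta_j\sum_\lambda k_\lambda\varphi_\lambda$.

The coefficients of the rounding error $g$ are bounded by $\min\{\delta_j,|a_\lambda|\}$. By (11),
$$\|g\|_\infty\le C\sum_{i\ge0}2^{i(d/2-1)}\min\{\delta_j,\delta_i\}\le C2^{-j}.$$
Also, $\min\{\delta_j,|a_\lambda|\}\le C\sum_{i\ge j}\delta_i\mathbf 1_{\Lambda_i}(\lambda)$. By (12) and (13),
$$\|g\|_{r_*}\le C\sum_{i\ge j}\delta_i|\Lambda_i|^{1/r_*}\le CE_j^{1/r_*}\sum_{i\ge j}2^{-i+(i-j)/r_*}\le C2^{-j}E_j^{1/r_*}.$$
Hence
$$\|g\|_r\le\|g\|_{r_*}^{r_*/r}\|g\|_\infty^{1-r_*/r}\le C2^{-j}E_j^{1/r}=C\,t(j,E_j)^{-1/d}\omega(E_j),$$
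which completes (9).

**Step 5: Averaging.** Let $S\ge0$ be a random variable with $\mathbb ES^2=m^2>0$. Since $\Phi(s)/s^2$ is nondecreasing,
$$\mathbb E\Phi(S)\ge\frac{\Phi(m/2)}{(m/2)^2}\,\mathbb E\big[S^2\mathbf 1_{S\ge m/2}\big]\ge3\Phi(m/2)\ge c\,\Phi(m).$$
Apply this to $S=t^{1/d}\operatorname{dist}(f,Z_{e^t})$ with $f\sim\mu$, and integrate against $dt/t$. This gives $\mathcal I(e_\mu)\le C$. The pointwise bound follows from (5), because $\Phi(s)\to\infty$ as $s\to\infty$. ∎

### Proof of Proposition 3.3

**Step 1: Bumps.** Translate $\Omega$ to $[0,2\gamma]^d$. Let $\mathcal T_m$ be its Freudenthal triangulation of mesh $\ell=2\gamma(d+1)^{-m}$, cut out by the hyperplanes $y_a\in\ell\mathbb Z$ and $y_a-y_b\in\ell\mathbb Z$ for $a\ne b$. These triangulations are nested, and $\mathcal T_m$ has $M(m)=d!\,(d+1)^{md}$ congruent simplices.

The barycenter of a simplex $S\in\mathcal T_m$ is a vertex of $\mathcal T_{m+1}$. Let $\phi_S$ be the piecewise affine hat function of $\mathcal T_{m+1}$ at this vertex, scaled to have Lipschitz constant $1$. It vanishes outside the interior of $S$. All these bumps agree up to translation, coordinate permutation and scaling. Thus
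$$\|\phi_S\|_r=c_0M(m)^{-1/q},\qquad\|\phi_S\|_\infty\le C(d+1)^{-m},\qquad\int_S\nabla\phi_S=0.\tag{14}$$

**Step 2: Parameters.** Let $B\ge2$ be a large constant, and put
$$t_i=B^{id},\qquad s_i=B^i\psi(e^{t_{i-1}})\qquad(i\ge2).$$
On $[t_{i-2},t_{i-1}]$ we have $t^{1/d}\psi(e^t)\ge B^{-2}s_i$. Admissibility therefore gives $\sum_i\Phi(s_i)<\infty$. Choose positive $w_i\to\infty$ with $\sum_iw_i\Phi(s_i)<\infty$, and set
$$E_i=2^{-i}+\sum_k2^{-|i-k|}w_k\Phi(s_k).$$
This sequence is summable, its consecutive ratios lie in $[1/2,2]$, and $\Phi(s_i)/E_i\to0$. By (8) and the doubling property of $\Phi$,
$$s_i/\omega(E_i)\to0.\tag{15}$$

Choose slopes $h_i$ and densities $\pi_i$ by
$$(h_i,\pi_i)=\begin{cases}(E_i^{1/2},\,1/64),&q<2,\\ (L/2,\,E_i),&q\ge2.\end{cases}$$
We use only indices $i\ge i_0$, where $i_0$ is so large that
$$h_i\le L/2,\qquad\pi_i\le1/64,\qquad\log(1/\pi_i)\le t_i,\qquad\sum_{i\ge i_0}h_i^2\pi_i\le L^2/8.$$

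Let $k_i=\lceil8t_i/\log(1/\pi_i)\rceil$, and let $m_i\ge0$ be the least integer with $M(m_i)\ge k_i/\pi_i$. Enlarging $i_0$, we have $m_i\ge1$, so $M(m_i)\asymp k_i/\pi_i$. Define
$$\rho_i=c_0h_ik_i^{1/r}M(m_i)^{-1/q}\asymp h_i\pi_i^{1/q}k_i^{-1/d}\asymp B^{-i}\omega(E_i).\tag{16}$$
The implied constants do not depend on $B$. Likewise, $k_{i+1}/\pi_{i+1}\ge cB^dk_i/\pi_i$ with $c$ independent of $B$. Fixing $B$ sufficiently large at the outset therefore ensures
$$\rho_{i+1}\le\rho_i/10,\qquad m_{i+1}\ge m_i+1.$$

**Step 3: The tree.** Start from the zero function. We maintain the following properties of each node $f$ before stage $i$: it is $L$-Lipschitz, it is affine on each simplex of $\mathcal T_{m_i}$, and
$$\frac1{|\Omega|}\int_\Omega|\nabla f|^2\le\sum_{i_0\le k<i}h_k^2\pi_k.\tag{17}$$
Call a simplex *available* if $|\nabla f|\le L/2$ on it. By (17) and Markov's inequality, the number $M'$ of available simplices is at least $M(m_i)/2\ge k_i/(2\pi_i)$.

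A uniformly random $k_i$-subset of the available simplices meets a given $k_i$-subset in at least $k_i/2$ elements with probability at most $2^{k_i}(k_i/M')^{k_i/2}$. Greedy selection thus gives at least
$$\big(M'/(4k_i)\big)^{k_i/2}\ge(8\pi_i)^{-k_i/2}\ge\pi_i^{-k_i/4}\ge e^{2t_i}$$
subsets whose pairwise symmetric differences have at least $k_i$ elements. Keep exactly $\lceil2e^{t_i}\rceil$ of them. For each retained subset $J$, give $f$ the child
$$f+h_i\sum_{S\in J}\phi_S.$$

On the modified simplices, the child's gradient has norm at most $L/2+h_i\le L$. The child is piecewise affine on $\mathcal T_{m_i+1}$, and hence on $\mathcal T_{m_{i+1}}$. Since $\nabla f$ is constant on each $S$, the last identity in (14) removes the cross terms from its gradient energy. The left side of (17) therefore grows by at most $h_i^2k_i/M(m_i)\le h_i^2\pi_i$. This completes the induction.

The bumps at one stage have disjoint interiors. Hence each child is at $L^r$ distance $\rho_i$ from its parent, and at distance at least $\rho_i$ from each sibling.

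**Step 4: The measure.** By (14), the functions along each infinite branch converge uniformly. The limits are $L$-Lipschitz and bounded by $C(d+1)^{-m_{i_0}}$, which is at most $\beta$ for large $i_0$. They form a compact set $\mathcal L\subset X$. If two branches first differ at stage $j$, their limits are at distance at least
$$\rho_j-2\sum_{k>j}\rho_k\ge\rho_j/2.$$

Let $\mu$ be the distribution obtained by choosing each child uniformly. Let $\mathcal P_i$ group the limits by their node after stage $i$. Its cells have equal mass, $N_i\ge2e^{t_i}$, and properties 1 and 2 hold.

If $i=i(n)>i_0$, then $2n>N_{i-1}\ge2e^{t_{i-1}}$. Hence $\psi(n)\le B^{-i}s_i=o(\rho_i)$ by (15) and (16). This proves property 3. ∎

## B Learning Rates for MNO and Matching Lower Bounds

**Lemma B.1 (ReLU Partitions for a Codebook).** Let $H\ge P\ge2$ and $z_1,\dots,z_H\in X$. Let $\mathbf f$ list the values of $f\in X$ at the $P^d$ grid sensors. For a constant $A$, there are nonnegative networks $b_k\in\mathcal F(P^d,H^A)$ with $\sum_kb_k=1$ such that
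$$b_k(\mathbf f)>0\quad\Longrightarrow\quad\|f-z_k\|_r\le\min_j\|f-z_j\|_r+CP^{-c}.$$

*Proof.* Write $y_s$ for the sensors. For $r<\infty$, let $g$ interpolate $|\cdot|^r$ linearly on $P$ equal pieces of $[-2\beta,2\beta]$, and put
$$D_k=|\Omega|P^{-d}\sum_sg\big(f(y_s)-z_k(y_s)\big).$$
All functions involved are Lipschitz, so $D_k$ is within $C/P$ of $\|f-z_k\|_r^r$. For $r=\infty$, use $D_k=\max_s|f(y_s)-z_k(y_s)|$, which is within $C/P$ of $\|f-z_k\|_\infty$.

With the empty maximum equal to zero, define
$$v_k=\big(1-P(D_k-\min_jD_j)\big)_+,\qquad b_k=\max_{j\le k}v_j-\max_{j<k}v_j.$$
Then $0\le b_k\le v_k\le1$ and $\sum_kb_k=\max_jv_j=1$. If $b_k>0$, then $D_k<\min_jD_j+1/P$, which gives the implication. ReLU networks compute maxima, minima and $g$ exactly. The resulting depths, widths, parameter counts and weights are bounded by a fixed power of $H$. ∎

### Proof of Theorem 3.4

**Approximation.** Choose optimal codebooks $\{\alpha_p^*\}_{p\le P}$ for $\mu_\alpha$ and $\{u_k^*\}_{k\le H}$ for $\mu_u$, with repetitions if necessary. Lemma B.1 gives partitions of unity $l_p$ and $b_k$. Choose also a $CP^{-1/d_V}$-net $\{x_j^*\}_{j\le P}$ of $\Omega_V$. The same construction with $D_j=|x-x_j^*|_\infty$ gives a partition $\tau_j$.

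As in [1], the errors of the terms are averaged, because
$$F^*=\sum_{p,k,j}G[\alpha_p^*][u_k^*](x_j^*)\,l_p\,b_k\,\tau_j$$
is a convex combination. For $A$ sufficiently large, $F^*$ belongs to $\mathcal M=\mathcal M(n_\alpha,n_u)$, and Assumptions S and O give
$$\|F^*-G\|_{L^2(\mu)}\le L_G\,e_{\mu_\alpha}(P)+L_{\mathcal G}\,e_{\mu_u}(H)+CP^{-c}.\tag{18}$$

**Covering numbers.** Let $m\le S$ and $S\ge2$. After padding its layers, a network in $\mathcal F(m,S)$ has at most $2S^3$ parameters in $[-S,S]$. On bounded inputs, its output is $(CS)^{2S+2}$-Lipschitz in these parameters. Discretizing them shows that the logarithm of the sup-norm covering number of $\mathcal F(m,S)$ at radius $\eta\le1$ is at most $CS^4\log(S/\eta)$.

Cover all subnetworks and coefficients at radius $1/(CP^3H)$. This gives a $1/P$-net of $\mathcal M$ of log-cardinality at most $H^{C_0}$, for a constant $C_0\ge\max\{1,d_U\}$.

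For fixed $(u,x)$, each $F\in\mathcal M$ restricts to a function of $\alpha$ in
$$\mathcal S=\Big\{\operatorname{Clip}\Big(\sum_{p\le P}c_pl_p\Big):|c_p|\le\beta_VHP,\ l_p\in\mathcal F(P^{d_W},P^A)\Big\}.$$
The same discretization gives a $1/P$-net of $\mathcal S$ of log-cardinality at most $CP^{4A+1}\log(PH)$. Since $\log H\le P+1$, this is at most $P^{C_0}$ after enlarging $C_0$.

**Estimation.** Define
$$R(F)=\|F-G\|_{L^2(\mu)}^2,\qquad\bar R(F)=\frac1{n_\alpha}\sum_\ell\|F[\alpha_\ell]-G[\alpha_\ell]\|_{L^2(\mu_u\otimes\mu_x)}^2.$$
Let $\widehat R(F)$ be the average of $(F-G)^2-2\zeta(F-G)$ over the training set. It differs from the empirical loss by a term independent of $F$.

Given the tasks, $\widehat R(F)$ has mean $\bar R(F)$. It is an average of $n_\alpha n_u$ independent variables, one for each pair $(\ell,i)$, with sub-Gaussian norms at most $C$. Changing $F$ uniformly by $\eta$ changes $\widehat R(F)$ by at most $\eta$ times the training average of $4\beta_V+2|\zeta|$. The sub-Gaussian maximal inequality on the net of $\mathcal M$ gives
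$$\mathbb E\sup_{\mathcal M}|\widehat R-\bar R|\le C\Big(P^{-1}+\sqrt{H^{C_0}/(n_\alpha n_u)}\Big).$$

For fixed $(u,x)$, apply the same inequality over the tasks to the functions $(g(\alpha)-G[\alpha][u](x))^2$, with $g\in\mathcal S$. Integrating in $(u,x)$ and moving the supremum inside the integral gives
$$\mathbb E\sup_{\mathcal M}|\bar R-R|\le C\Big(P^{-1}+\sqrt{P^{C_0}/n_\alpha}\Big).$$

Take $\nu=1/(2C_0)$. Both bounds are then at most $Cn_\alpha^{-c}$. Since $\widehat R(\widehat G)\le\widehat R(F^*)$, we obtain
$$\mathcal R(\widehat G,G)\le R(F^*)+Cn_\alpha^{-c}.$$
Either $H\ge(n_\alpha n_u)^\nu$, or $H\ge e^P$. In the latter case, Theorem 3.2 gives $e_{\mu_u}(H)\le CP^{-1/d_U}$. Thus (18) proves (6). Admissibility follows from Theorem 3.2 and the closure properties stated after Definition 3.1. ∎

### Proof of Theorem 3.5

Apply Proposition 3.3 to $(W,\psi_W)$, and let $\mu_\alpha$ be the resulting measure. Give each cell $v$ of each partition $\mathcal P_i$ an independent uniform sign $\xi_{i,v}$. For $\alpha\in\mathcal L$, let $v_i(\alpha)$ be its cell in $\mathcal P_i$, and put
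$$F_W(\alpha)=c_1\sum_i\rho_i\,\xi_{i,v_i(\alpha)}.$$
If $\alpha$ and $\alpha'$ are first separated by $\mathcal P_i$, then
$$|F_W(\alpha)-F_W(\alpha')|\le\tfrac{20}9c_1\rho_i\le5c_1\|\alpha-\alpha'\|_{r_G}.$$
Choose a deterministic $c_1>0$ with $5c_1\le L_G$ and $c_1\sum_i\rho_i\le\beta_V/2$. Extend $F_W$ to $L^{r_G}$ by $\inf_{\alpha'\in\mathcal L}\{F_W(\alpha')+L_G\|\alpha-\alpha'\|_{r_G}\}$, and truncate at $\pm\beta_V/2$.

Construct $\mu_u$ and $F_U$ in the same way, with independent signs. Then
$$G[\alpha][u](x)=F_W(\alpha)+F_U(u)$$
belongs to $\mathcal H$ for every choice of signs.

Consider either the task tree with $n=n_\alpha$, or the input tree with $n=n_\alpha n_u$. Put $i=i(n)$. Call a cell of $\mathcal P_i$ *free* if it contains none of the $n$ sampled functions. There are $m\ge N_i/2\ge n$ free cells.

Condition on the sampled functions and points, the noise, any randomness of the estimator, and all signs except the level-$i$ signs of the free cells. This determines $\widehat G$. Over a free cell $v$, the error has the form
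$$\widehat G-G=g_v-c_1\rho_i\xi_{i,v},$$
where $g_v$ is a function of $(\alpha,u,x)$ fixed by the conditioning. By the parallelogram identity, at least one value of $\xi_{i,v}$ makes the mean squared error over that cell at least $c_1^2\rho_i^2$.

The free signs are independent. By Hoeffding's inequality, this happens on at least $m/4\ge N_i/8$ cells, except with probability $e^{-m/8}$. Hence
$$\mathbb P\Big[\|\widehat G-G\|_{L^2(\mu)}^2<c_1^2\rho_i^2/8\Big]\le e^{-n/8},$$
where the probability is over both the signs and the data. By Markov's inequality, the conditional probability of this event given the signs exceeds $1/2$ with probability at most $2e^{-n/8}$. Therefore
$$\mathbb P_G\Big[\mathcal R(\widehat G,G)<c_1^2\rho_{i(n)}^2/16\Big]\le2e^{-n/8}.\tag{19}$$

By property 3 of Proposition 3.3, the thresholds for the two trees exceed $2\psi_W(n_\alpha)^2$ and $2\psi_U(n_\alpha n_u)^2$ once $n_\alpha$ is large. A union bound completes the proof. ∎

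### Proof of Corollary 3.6

Suppose that $\psi$ satisfies (4). If $d=d_W$, apply Theorem 3.5 with $\psi_W=\psi$ and $\psi_U=0$. Otherwise, take $\psi_W=0$ and $\psi_U(m)=\psi(m^{1/(1+a)})$, so that $\psi_U(nn_u)\ge\psi(n)$ for large $n$.

Conversely, statement 1 and Theorem 3.4 give $\psi(n)\le\psi_W(n)+\psi_U(n)$ for large $n$. A curve admissible in dimension $d'<d$ is $\mathcal O((\log n)^{-1/d'})$, so it also satisfies (4) in dimension $d$. Hence $\psi$ satisfies (4).

For (7), substitute $y=\log t$. The test becomes $\int^\infty\Phi(y^{-\chi/2})\,dy<\infty$. If $q<2$, this means $\chi>1$. If $q\ge2$, it requires $\chi>0$, and the integrand is then comparable to $y^{-\chi q/2}(\log y)^{-q/d}$. Since $q/d\le1$, the integral converges exactly when $\chi>2/q$. ∎

## C A Comparison with Concatenated DeepONet

We use two standard facts.

- A feedforward ReLU architecture with $w$ real parameters, with skip connections allowed, has pseudo-dimension at most $Cw^2$ [22, Chapters 8 and 14]. Clipping does not increase the pseudo-dimension.
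- For a uniformly bounded class of pseudo-dimension $v$ and a bounded target, the expected uniform deviation of the empirical squared loss on $m$ independent samples is at most $C\sqrt{v/m}$ [23, Sections 2.6 and 2.14].

### Proof of Theorem 3.8

For part 1, $e_{\mu_\alpha}(n)\le C/n$, so the risk bound follows from Theorems 3.2 and 3.4 for any $\mu_u$. Our choice of $\nu$ gives $P^{d_U}\le n_\alpha$ for large $n_\alpha$.

For part 2, take $\mu_u$ from Proposition 3.3, applied to the admissible curve
$$\widetilde\psi(m)=\psi(m^{1/26})+m^{-1/104}.$$
Write $n=n_\alpha$, and put
$$t_0=\min\{1,\beta_W\},\qquad\delta=\frac{t_0}{4n},\qquad Q=n\lfloor1/\delta\rfloor\le Cn^2.$$
We show that the class can either memorize the sampled tasks or is too small to approximate some target.

**Case 1: $H\ge Q$, or both $K\ge14Q$ and $\max\{D,p\}\ge4Q$.** Take $G=0$. A task sensor reads the value $t$ of the constant task. Split $[0,t_0]$ into $2n$ equal intervals, and select the first $n$ whose interiors contain no training task. For the midpoint $z$ of each selected interval, define
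$$g_z(t)=(\delta-|t-z|)_+=(t-z+\delta)_+-(t-z)_+-(t-z)_++(t-z-\delta)_+.$$
This hat uses four neurons and at most twelve nonzero parameters, all of magnitude at most $1$.

The function $g=\lfloor1/\delta\rfloor\sum_zg_z$ is a sum of $Q$ hats. It takes values in $[0,1]$, vanishes at every training task, and satisfies
$$\int g^2\,d\mu_\alpha=\tfrac16\big(\delta\lfloor1/\delta\rfloor\big)^2\ge\tfrac3{32}.$$

With a constant trunk, the class contains $\beta_Vg$ by one of three constructions:

- If $H\ge Q$, place one hat in each of $Q$ branches.
- If $K\ge14Q$ and $p\ge4Q$, place all hats in one hidden layer.
- If $K\ge14Q$ and $D\ge4Q$, use $Q$ hidden layers of width six. Each holds $t_+$, the sum of the earlier hats, and the four neurons of the next hat. This uses at most $14Q$ nonzero parameters.

The network $\beta_Vg$ has zero empirical loss for all $n_u,n_x$. Its squared error is at least $3\beta_V^2/32$, which exceeds $\psi(n)^2$ for large $n$.

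**Case 2: $H<Q$, and either $K<14Q$ or $\max\{D,p\}<4Q$.** Each branch has at most $16Q^2$ hidden neurons that are not identically zero. Let $\mathcal A$ be the class of clipped ReLU networks with $16Q^3$ hidden neurons, all forward connections and arbitrary weights, acting on the given sensors for $u$. For every network $F$ of our class and every task $\alpha$, the function $u\mapsto F[\alpha][u](0)$ belongs to $\mathcal A$.

There are at most $n$ sensors, so $\mathcal A$ has at most $Cn^{12}$ parameters and pseudo-dimension at most $Cn^{24}$. Consider an auxiliary estimator that receives $m=n^{26}$ independent noiseless samples of a functional $F_U$ and minimizes the empirical loss over $\mathcal A$ to within $1/n$. Its risk is at most
$$\inf_{g\in\mathcal A}\|g-F_U\|_{L^2(\mu_u)}^2+C/n.$$

The proof of (19) for the input tree also applies with $F_W=0$. Use it with $m$ tasks and one input per task. For large $n$, it gives a choice of signs for which this auxiliary estimator has risk at least
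$$\widetilde\psi(m)^2\ge\psi(n)^2+n^{-1/2}.$$
For these signs and large $n$, every element of $\mathcal A$ is therefore at squared distance at least $\psi(n)^2$ from $F_U$.

Set $G[\alpha][u](x)=F_U(u)$ and integrate over $\alpha$. Every network in the concatenated class, and hence every least-squares estimator, has squared error at least $\psi(n)^2$. In both cases, the required lower bound on $n$ does not depend on the class. ∎
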